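\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\LARGE Multiscale convex clustering: How much resistance can a fusion penalty provide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
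Convex clustering gives each of $n$ observations its own parameter and ties the parameters together with a fusion penalty. The penalty offers some protection against outliers, but with pairwise penalties the error caused by a fraction $\eps$ of outliers grows like the square root of the dimension $p$. We construct one explicit convex penalty that reduces this error to $O(\sqrt{\eps}\log p)$ for every convex loss, assuming only that the clean gradients have bounded covariance. It fuses all but $\eps n$ of the clean observations exactly, and it also recovers clusters when most of the data are outliers. Conversely, every convex fusion penalty has worst-case error of order at least $\sqrt{\eps\log p}$, already for the squared error loss. A convex penalty can therefore remove the polynomial dependence on the dimension, but none attains the dimension-free rate of outlier filtering.
\end{abstract}
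\textbf{Keywords:} Convex clustering, fusion penalty, maximum bias, nuclear norm, outliers.

\section{Introduction}

Many statistical problems ask which observations share a parameter, and what that parameter is. Convex clustering answers both questions with a single convex program \citep{pelckmans,hocking,lindsten}. Each observation receives its own parameter, and a fusion penalty makes some of the fitted parameters coincide. With other losses in place of the squared error, the same device underlies the network lasso \citep{hallac}, robust distributed learning \citep{rsa} and robust multi-task learning \citep{duan}.

\citet{sun} asked what the fusion penalty contributes to resistance against outliers. For the Huber loss, they proved that the penalty raises the breakdown point from $1/n$ to at least $1/2$, and they conjectured that other graph-type penalties behave similarly. A breakdown point only says that the error is finite. It does not say that the error is small, or that any cluster is found. Indeed, we show that under the tuning condition of their theorem the estimator always returns a single cluster.

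We therefore study the size of the error, over all convex fusion penalties. Suppose that the clean observations lie in $\RR^p$ and have covariance at most the identity, and that a fraction $\eps$ of the $n$ observations is arbitrary. We use the squared error loss and require accurate centroids for all but $\eps n$ of the clean observations. For large $p$ with $p\le\eps n$ and small $\eps$, the orders of the worst-case error are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Every pairwise convex penalty, on every graph & at least $\sqrt{\eps p}$ & Theorem~\ref{thm:pair}\\
The multiscale penalty of this paper & at most $\sqrt{\eps}\,\log p$ & Corollary~\ref{cor:bias}\\
Every convex fusion penalty & at least $\sqrt{\eps\log p}$ & Theorem~\ref{thm:lower}\\
Iterative outlier filtering & $\sqrt{\eps}$ & known\\
\hline
\end{tabular}
\end{center}

The upper bound is a special case of our main result, Theorem~\ref{thm:main}, which holds for every convex loss with the same penalty. The loss need not be smooth, strongly convex or robust, and the losses of the outliers may be arbitrary convex functions. The theorem applies simultaneously to every sufficiently large cluster, even one that is a small minority of the data. Most members of such a cluster receive exactly the same fitted parameter, so no rounding or outlier removal is needed.

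\paragraph{Related work}
Recovery guarantees for unweighted convex clustering require a separation comparable to the cluster diameter, which is typically of order $\sqrt p$ \citep{panahi,jiang}. The contamination term in the bounds of \citet{duan} also grows like $\sqrt p$, and \citet{tian} show that this is unavoidable for a broad family of penalized multi-task estimators. To our knowledge, no convex penalty was known to avoid a polynomial factor in $p$ for general convex losses, and no lower bound growing with $p$ was known for all convex penalties under the criterion above. \citet{celentano} prove a barrier for convex penalties in a different problem, regression without outliers.

Procedures that repeatedly remove or downweight observations have better rates than ours. They attain $\sqrt\eps$ for means \citep{dkk,scv} and for general losses \citep{sever,prasad}, and they cluster at the optimal separation \citep{dklp}. The closest to our setting is \citet{csv}, who fit one parameter per observation under essentially our assumption on the gradients, and alternate a semidefinite program with outlier removal. Our penalty draws on three further ideas. At a single scale it is the outlier pursuit norm of \citet{xu}. The dyadic scales resemble the dimension-halving recursion of \citet{lrv}. The budget shared across scales is modelled on exponential pricing in online packing \citep{aap}.

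\section{Multiscale Convex Clustering}

Let $X\in\RR^{n\times p}$ have rows $X_1,\dots,X_n$, and let $\ell_\tau$ be the Huber loss with cutoff $\tau$, summed over coordinates. The estimator of \citet{sun} minimizes
\begin{equation}\label{eq:huber}
\sum_{i=1}^n\ell_\tau(X_i-U_i)+\lambda\sum_{i<j}\|U_i-U_j\|_2
\end{equation}
over $U\in\RR^{n\times p}$, and equal rows of the minimizer form a cluster. The hypothesis of the next statement is the tuning condition of their breakdown theorem. The proof is in Appendix~\ref{app:collapse}.

\begin{proposition}\label{prop:collapse}
If $\tau<\lambda(n-\lfloor(n+1)/2\rfloor)/\sqrt p$, then for every $X$, every minimizer of \eqref{eq:huber} has $n$ identical rows.
\end{proposition}

Their breakdown point requires even the centroids of the outliers to stay bounded. We judge a fit by the centroids of the clean observations only, and we leave the loss unchanged. All resistance must then come from the penalty. Pairwise penalties do not provide enough of it, as Section~\ref{sec:analysis} makes precise.

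\begin{theorem}[Informal Statement]
With the squared error loss, every penalty that is a sum of even convex functions of the differences $U_i-U_j$ has a worst-case error that grows like $\sqrt p$.
\end{theorem}

To fuse a cluster of radius $\sqrt p$, a pairwise penalty must be able to exert a force of that size on each observation. The forces on clean observations point in many different directions. Outliers can point all of theirs the same way, and a penalty that sees one pair at a time cannot tell the difference. This suggests limiting the forces in operator norm as well. One such limit is not enough, because outliers can exhaust it in some directions and leave no force there for the clean observations. We therefore use a sequence of limits, each twice as expensive to exhaust as the next.

For an integer $L\ge0$, define the \emph{multiscale fusion penalty}
\begin{equation}\label{eq:penalty}
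\cP_L(U)=\min_{Z^0,\dots,Z^L}\ \frac1n\sum_{i<j}\Big(\sum_{k=0}^L2^k\|U_i-U_j-Z^k_{ij}\|_2^2\Big)^{1/2}+\sum_{k=0}^L\|Z^k\|_*.
\end{equation}
Here each $Z^k$ is an $\binom n2\times p$ matrix with rows $Z^k_{ij}$, and $\|\cdot\|_*$ is the nuclear norm. The penalty is a seminorm and does not depend on the data. Fixing every $Z^k$ at zero gives a multiple of the penalty in \eqref{eq:huber}.

Let $f_i:\RR^p\to\RR$ be the convex loss of observation $i$, and let $\Theta\subseteq\RR^p$ be nonempty, closed and convex. We propose the estimator
\begin{equation}\label{eq:est}
\widehat U\in\argmin_{U_1,\dots,U_n\in\Theta}\ \sum_{i=1}^nf_i(U_i)+\lambda\cP_L(U).
\end{equation}
Clustering of points corresponds to $f_i(\theta)=\frac12\|X_i-\theta\|_2^2$ and $\Theta=\RR^p$. A minimizer exists in this case, and whenever $\Theta$ is compact.

\section{Maximum Bias Analysis}\label{sec:analysis}

We first fix a criterion for comparing penalties. A \emph{convex fusion penalty} is a lower semicontinuous convex function $\Omega:\RR^{n\times p}\to[0,\infty]$ with $\Omega(0)=0$ that is unchanged when the same vector is added to every row. Any tuning parameter is absorbed into $\Omega$. Write
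\[
\widehat U^\Omega(X)=\argmin_U\ \tfrac12\|X-U\|_\rF^2+\Omega(U).
\]
For $C\subseteq\{1,\dots,n\}$, let $\bar X_C$ be the mean of the rows indexed by $C$.

\begin{definition}\label{def:bias}
The \emph{maximum bias} $B(\Omega;m,q)$ is the infimum of all $\delta$ with the following property. For every $X$ and every $C$ such that $|C|\ge n-m$ and $|C|^{-1}\sum_{i\in C}(X_i-\bar X_C)(X_i-\bar X_C)^\top\preceq I$,
\begin{enumerate}
\item[(i)] all but at most $q$ of the centroids $\widehat U^\Omega_i(X)$, $i\in C$, lie within $\delta$ of $\bar X_C$;
\item[(ii)] the average of the centroids $\widehat U^\Omega_i(X)$, $i\in C$, lies within $\delta$ of $\bar X_C$.
\end{enumerate}
\end{definition}

Some exceptions must be allowed in (i): with $q=0$, the bias of every penalty is at least $m/(3\sqrt n)$, even for $p=1$ (Appendix~\ref{app:lower}). Our lower bounds use (ii) only when the clean observations coincide. In that case (ii) follows from (i) if $\Omega$ is invariant under permutations of the rows.

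The first result covers all pairwise penalties on all weighted graphs. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:pair}
Let $1\le m\le q\le n/8$, $p\le q$ and $\eps=m/n$. Let $\Omega(U)=\sum_{i<j}\psi_{ij}(U_i-U_j)$, where each $\psi_{ij}:\RR^p\to[0,\infty)$ is convex and even with $\psi_{ij}(0)=0$. Then
\[
B(\Omega;m,q)\ge\frac1{15}\sqrt{\eps p\cdot\frac mq}.
\]
\end{theorem}

We now turn to \eqref{eq:est} with general losses. The following assumption is a version of the spectral condition of \citet{csv}.

\begin{definition}
Let $\sigma>0$ and $d\ge1$. A set $C\subseteq\{1,\dots,n\}$ is a \emph{$(\sigma,d)$-cluster} if at every $\theta\in\Theta$ there are subgradients $g_i\in\partial f_i(\theta)$, $i\in C$, with mean $\bar g$, such that
\[
\Sigma=\frac1{|C|}\sum_{i\in C}(g_i-\bar g)(g_i-\bar g)^\top\quad\text{satisfies}\quad\Sigma\preceq\sigma^2I\quad\text{and}\quad\tr\Sigma\le d\sigma^2.
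\]
\end{definition}

One may always take $d=p$. For the squared error loss, $\Sigma$ is the covariance of the points in $C$. Write $\bar f_C=|C|^{-1}\sum_{i\in C}f_i$.

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_n$ be convex, and let $\widehat U$ be any solution of \eqref{eq:est}. Let $\alpha,\eps\in(0,1]$, and suppose that
\[
\lambda\ge10\sigma/\alpha\qquad\text{and}\qquad2^L\ge d/\eps.
\]
Then for every $(\sigma,d)$-cluster $C$ with $|C|\ge\max(\alpha,1-\eps)\,n$ there is a point $\hat\theta\in\Theta$ such that:
\begin{enumerate}
\item[(a)] $\widehat U_i=\hat\theta$ for all $i\in C$, except for a fraction at most $\min\{1/3,\ (10\sigma/(\lambda\alpha))^2\eps\}$ of them;
\item[(b)] $\bar f_C(\hat\theta)\le\bar f_C(\theta)+\delta\|\theta-\hat\theta\|_2$ for all $\theta\in\Theta$, where
\[
\delta=2\lambda\sqrt{\eps/\alpha}\,\big\{6+\log_2(\eps2^L)\big\}.
\]
\end{enumerate}
For $L=\lceil\log_2(d/\eps)\rceil$, the factor in braces is at most $7+\log_2d$.
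\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Two auxiliary lemmas are deferred to Appendix~\ref{app:lemmas}. Write $U=\widehat U$, and let
\[
\cB=\Big\{(y^0,\dots,y^L)\in(\RR^p)^{L+1}:\ \sum_k2^{-k}\|y^k\|_2^2\le1\Big\}.
\]
Let $\cF$ be the set of arrays $F=(F^k_{ij})$ of vectors in $\RR^p$ such that
\begin{equation}\label{eq:F}
(F^0_{ij},\dots,F^L_{ij})\in\cB\ \text{ for all }i<j,\qquad\sum_{i<j}F^k_{ij}(F^k_{ij})^\top\preceq n^2I\ \text{ for all }k.
\end{equation}
Put $F_{ij}=\sum_kF^k_{ij}$, $F_{ji}=-F_{ij}$ and $F_{ii}=0$. By Lemma~\ref{lem:dual}(a),
\begin{equation}\label{eq:dual}
n\cP_L(U)=\max_{F\in\cF}\sum_{i<j}\ip{F_{ij}}{U_i-U_j}.
\end{equation}
The subgradients of $\cP_L$ at $U$ are therefore the matrices with rows $n^{-1}\sum_jF_{ij}$, where $F$ is a maximizer in \eqref{eq:dual}. By the optimality of $U$, some maximizer $F$ satisfies
\begin{equation}\label{eq:kkt}
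f_i(\theta)\ge f_i(U_i)+\frac\lambda n\sum_{j=1}^n\ip{F_{ij}}{U_i-\theta}\qquad\text{for all $i$ and all }\theta\in\Theta.
\end{equation}

\emph{Step 1: at the solution, the penalty acts as a pairwise penalty.}
The array $0$ satisfies the matrix inequalities in \eqref{eq:F} strictly. Hence there are Lagrange multipliers $A_0,\dots,A_L\succeq0$ for them, such that every maximizer in \eqref{eq:dual} maximizes the Lagrangian and satisfies complementary slackness \citep[Section 5.9]{boyd}. Define
\[
\phi(z)=\max_{y\in\cB}\sum_k\big\{\ip{y^k}{z}-(y^k)^\top A_ky^k\big\}.
\]
This function is convex, even and nonnegative, and $\phi(0)=0$. The Lagrangian separates over the pairs $i<j$, so $(F^k_{ij})_k$ attains the maximum at $z=U_i-U_j$. Since $\phi$ is even,
\begin{equation}\label{eq:sub}
F_{ij}\in\partial\phi(U_i-U_j)\qquad\text{for all }i,j.
\end{equation}

Let $sn^2$ be the number of pairs $i<j$ with $U_i\ne U_j$, so that $s<1/2$. Let $r_k$ be the rank of $A_k$. Setting $F^k_{ij}=0$ whenever $U_i=U_j$ gives another maximizer $\widetilde F$. By complementary slackness, $\sum_{i<j}\widetilde F^k_{ij}(\widetilde F^k_{ij})^\top$ acts as $n^2I$ on the range of $A_k$. Its trace is thus at least $n^2r_k$. Multiplying by $2^{-k}$ and summing over $k$ gives
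\begin{equation}\label{eq:rank}
\sum_{k=0}^L2^{-k}r_k\le s.
\end{equation}
In particular, $r_0=0$.

For $k\le L$, let $\Pi_k$ be the orthogonal projection onto the range of $A_0+\dots+A_k$, and let $\Pi_{L+1}=I$. As $\Pi_0=0$, the matrix
\[
M=\sum_{k=0}^L2^{-k}(\Pi_{k+1}-\Pi_k)
\]
is positive definite. If $y^\top My\le1$, the vectors $y^k=(\Pi_{k+1}-\Pi_k)y$ form an element of $\cB$, sum to $y$, and satisfy $A_ky^k=0$. Thus $\phi(z)\ge\ip yz$ for every such $y$, that is,
\begin{equation}\label{eq:cusp}
\phi(z)\ge\|z\|_{M^{-1}}.
\end{equation}
For $k<L$, the projection $\Pi_{k+1}-\Pi_k$ has rank at most $r_{k+1}$. By \eqref{eq:rank}, every $\Sigma$ with $0\preceq\Sigma\preceq\sigma^2I$ and $\tr\Sigma\le d\sigma^2$ satisfies
\begin{equation}\label{eq:trace}
\tr(M\Sigma)\le\sigma^2\sum_{k<L}2^{-k}r_{k+1}+2^{-L}d\sigma^2\le\sigma^2(2s+\eps).
\end{equation}
In the norm $\|\cdot\|_M$, the spread of a cluster therefore does not depend on the dimension.

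\emph{Step 2: exact fusion.}
We adapt the usual fusion criterion for pairwise penalties \citep{chiquet,jiang} to general losses. Put
\[
\eta=\lambda\alpha/4,\qquad t=\sigma^2/\eta^2\le0.16,\qquad\gamma=t(2s+\eps)<1/3.
\]
By \eqref{eq:trace}, at every point of $\Theta$ there are subgradients with $\sum_{i\in C}\|g_i-\bar g\|_M^2\le\gamma\eta^2|C|$. Lemma~\ref{lem:fixed} then provides weights $w_i\in[0,1]$, $i\in C$, with sum $W\ge(1-\gamma)|C|$, and subgradients $g_i\in\partial f_i(\hat\theta)$ at
\[
\hat\theta=W^{-1}\sum_{i\in C}w_iU_i,
\]
such that $\|g_i-\bar g\|_M\le\eta$ whenever $w_i>0$. Set $w_j=0$ for $j\notin C$, and let
\[
\Delta=\sum_{i,j}w_iw_j\|U_i-U_j\|_{M^{-1}}.
\]
Combine \eqref{eq:kkt} at $\theta=\hat\theta$ with $f_i(U_i)\ge f_i(\hat\theta)+\ip{g_i}{U_i-\hat\theta}$, and sum with the weights $w_i$. Since $\sum_iw_i(U_i-\hat\theta)=0$, we obtain
\begin{equation}\label{eq:upper}
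\frac\lambda n\sum_{i,j}w_i\ip{F_{ij}}{U_i-\hat\theta}\le-\sum_{i\in C}w_i\ip{g_i-\bar g}{U_i-\hat\theta}\le\frac\eta W\Delta.
\end{equation}
The last step uses $U_i-\hat\theta=W^{-1}\sum_jw_j(U_i-U_j)$.

On the left of \eqref{eq:upper}, write $w_i=w_iw_j+w_i(1-w_j)$. By \eqref{eq:sub}, we have $\ip{F_{ij}}{U_i-U_j}\ge\phi(U_i-U_j)$. Antisymmetry of $F_{ij}$ and \eqref{eq:cusp} then give
\[
\sum_{i,j}w_iw_j\ip{F_{ij}}{U_i-\hat\theta}=\frac12\sum_{i,j}w_iw_j\ip{F_{ij}}{U_i-U_j}\ge\frac\Delta2.
\]
The remaining part is nonnegative, because for each $j$, \eqref{eq:sub} and Jensen's inequality give
\[
\sum_iw_i\ip{F_{ij}}{U_i-\hat\theta}\ge\sum_iw_i\big\{\phi(U_i-U_j)-\phi(\hat\theta-U_j)\big\}\ge0.
\]
Hence $\lambda\Delta/(2n)\le\eta\Delta/W$. But $W>\alpha n/2$, so $\eta/W<\lambda/(2n)$, which forces $\Delta=0$. Thus $U_i=\hat\theta$ whenever $w_i>0$, and the set $C_0=\{i\in C:U_i=\hat\theta\}$ has at least $(1-\gamma)|C|$ elements.

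Every pair with $U_i\ne U_j$ has a member outside $C_0$, so $s\le1-|C_0|/n\le\eps+\gamma$. It follows that $\gamma\le t(3\eps+2\gamma)$, and therefore
\[
\gamma\le4.5\,t\eps\le\{10\sigma/(\lambda\alpha)\}^2\eps\le\eps.
\]
This proves (a).

\emph{Step 3: accuracy.}
The fraction $\pi=|C_0|/n$ satisfies $\pi\ge2\alpha/3$ and $1-\pi\le2\eps$. Averaging \eqref{eq:kkt} over $C_0$ and applying Lemma~\ref{lem:dual}(b) yields, for $\theta\in\Theta$,
\begin{equation}\label{eq:C0}
\bar f_{C_0}(\hat\theta)\le\bar f_{C_0}(\theta)+\lambda\sqrt{3\eps/\alpha}\,\big\{6+\log_2(\eps2^L)\big\}\|\theta-\hat\theta\|_2.
\end{equation}
It remains to replace $C_0$ by $C$. Consider a segment in $\Theta$ with unit direction $v$. At almost every point of it, each $f_i$ has a derivative along $v$, equal to $\ip{g_i}{v}$ for every subgradient $g_i$. These derivatives have variance at most $\sigma^2$ over $C$. By the Cauchy--Schwarz inequality, their means over $C_0$ and over $C$ differ by at most
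\[
\sigma\sqrt{\gamma/(1-\gamma)}\le\sigma\sqrt{3\eps/2}\le0.13\,\lambda\sqrt{\eps/\alpha}.
\]
This bounds the Lipschitz constant of $\bar f_{C_0}-\bar f_C$ on $\Theta$. Since $0.13<6(2-\sqrt3)$, part (b) follows from \eqref{eq:C0}.
\end{proof}

Part (b) says that $\hat\theta$ is a $\delta$-approximate stationary point of the clean risk. For the squared error loss on $\RR^p$, it reads $\|\hat\theta-\bar X_C\|_2\le\delta$. The contamination level need not be known: $L=\lceil\log_2(dn)\rceil$ serves for all $\eps\ge1/n$, with $\log(dn)$ in place of $\log d$.

\begin{corollary}\label{cor:bias}
Let $1\le m\le n/2$, $q\ge m$, $\eps=m/n$ and $L=\lceil\log_2(p/\eps)\rceil$. Then
\[
B(20\cP_L;m,q)\le57\sqrt\eps\,(7+\log_2p).
\]
\end{corollary}

\begin{proof}
Condition (i) is Theorem~\ref{thm:main} with $\sigma=1$, $d=p$, $\alpha=1/2$ and $\lambda=20$. For (ii), note that \eqref{eq:kkt} gives $X_i-\widehat U_i=(\lambda/n)\sum_jF_{ij}$. By Lemma~\ref{lem:dual}(b), the average of these vectors over $C$ has norm at most $20\sqrt{2\eps}\,(6+\log_2p)$.
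\end{proof}

Finally, we show that no convex penalty removes the dependence on $p$ altogether. The result assumes neither symmetry nor tractability, and the penalty may be tailored to $n$, $p$, $m$ and $q$.

\begin{theorem}\label{thm:lower}
Let $1\le m\le q\le n/8$, $p\le q$ and $\eps=m/n$. Every convex fusion penalty $\Omega$ satisfies
\[
B(\Omega;m,q)\ge\frac{\sqrt{\eps T}}{17},\qquad\text{where}\quad T=\Big\lfloor\frac{\log p}{2\log(32q/m)}\Big\rfloor.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, exploits the fact that a convex penalty cannot withdraw a force. Whatever force it exerts on a clean observation remains available when that observation is moved far away. We introduce clean observations, turn some of them into outliers, and repeat in a smaller set of coordinates. The forces accumulate over $T$ rounds while the number of outliers stays at most $m$.

For $q=m$ and $p\le m\le n/8$, the last two results give
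\[
\frac1{17}\sqrt{\eps\,\lfloor(\log_2p)/10\rfloor}\ \le\ \inf_\Omega B(\Omega;m,m)\ \le\ 57\sqrt\eps\,(7+\log_2p).
\]
In contrast, for small $\eps$, assigning every observation the filtered mean of \citet{dkk} or \citet{scv} meets both conditions of Definition~\ref{def:bias} with $\delta=O(\sqrt\eps)$.

\section{Implementation}

Like ordinary convex clustering \citep{chi}, problem \eqref{eq:est} can be solved by the alternating direction method of multipliers. Let $E$ be the matrix with $(EU)_{ij}=U_i-U_j$, and collect the variables in $x=(U,Z^0,\dots,Z^L,V^0,\dots,V^L)$. Then \eqref{eq:est} amounts to minimizing
\[
h(x)=\sum_if_i(U_i)+\lambda\sum_k\|Z^k\|_*+\frac\lambda n\sum_{i<j}\big\|(V^0_{ij},\dots,V^L_{ij})\big\|_2,
\]
with $h=\infty$ unless every $U_i\in\Theta$, over the subspace
\[
\mathcal S=\{x:\ EU=Z^k+2^{-k/2}V^k\text{ for all }k\}.
\]

\paragraph{Algorithm 1.} Choose $\rho>0$, start from $z=y=0$, and repeat the following steps.
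\begin{enumerate}
\item Compute $x$ from the blocks of $z-y$:
\begin{enumerate}
\item replace each row $U_i$ by $\argmin_{\theta\in\Theta}f_i(\theta)+\frac\rho2\|\theta-U_i\|_2^2$;
\item soft-threshold the singular values of each $Z^k$ at $\lambda/\rho$;
\item soft-threshold the norm of each vector $(V^0_{ij},\dots,V^L_{ij})$ at $\lambda/(n\rho)$.
\end{enumerate}
\item Let $z$ be the orthogonal projection of $x+y$ onto $\mathcal S$.
\item Replace $y$ by $y+x-z$.
\end{enumerate}

This is a two-block method, and it converges whenever \eqref{eq:est} has a solution \citep{eckstein}. Appendix~\ref{app:admm} gives the projection in closed form. Apart from step 1(a), an iteration takes $O((L+1)n^2p^2)$ operations.

\section{Examples}

We illustrate Theorem~\ref{thm:main} in three settings, taking the smallest admissible $L$. We report no numerical experiments.

\paragraph{Mixtures with any number of outliers.}
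Let $C_1,\dots,C_K$ be disjoint sets of at least $\alpha n$ points, each with covariance at most $\sigma^2I$. The other points are arbitrary and may be the majority. Use the squared error loss with $\eps=1$ and $\lambda=100\sigma/\alpha$. Then at least $99\%$ of each set is fused at one centroid, within
\[
\delta=200\,\sigma\alpha^{-3/2}(7+\log_2p)
\]
of its mean. If the means are more than $2\delta$ apart, these centroids are distinct. For fixed $\alpha$, a separation of order $\sigma\log p$ thus suffices, although the clusters may have radius $\sigma\sqrt p$. Without any separation, the fitted clusters of size at least $2\alpha n/3$ give a list of at most $3/(2\alpha)$ centroids, and every one of the $K$ means is within $\delta$ of the list.

\paragraph{Regression and classification with leverage points.}
Let $f_i(\theta)=\ell(y_i,\ip{x_i}{\theta})$, where $\ell$ is convex and $1$-Lipschitz in its second argument. This covers the logistic, hinge and quantile losses. Every subgradient of $f_i$ equals $c_ix_i$ with $|c_i|\le1$. Hence the clean set $C$ is a $(\sigma,d)$-cluster with $\sigma^2=\|\Gamma\|_\op$ and $d=\tr\Gamma/\|\Gamma\|_\op$, where $\Gamma=|C|^{-1}\sum_{i\in C}x_ix_i^\top$. Suppose that $\Theta$ has diameter $r$, and that a fraction $\eps\le1/2$ of the pairs $(x_i,y_i)$ is arbitrary. With $\lambda=20\sigma$, the fused parameter has excess clean risk $O(r\sigma\sqrt\eps\log(2d))$.

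\paragraph{Multi-task learning.}
Suppose that each of $n\ge p$ tasks reports the mean of $n_0$ draws from $\mathcal N_p(\mu,I)$, and that a fraction $\eps\le1/2$ of the reports is replaced. With high probability, the clean reports form a cluster with $\sigma=O(n_0^{-1/2})$. All but $\eps n$ of the clean tasks then receive an estimate within $O(\sqrt{\eps/n_0}\,\log(2p))$ of their pooled mean. The contamination term for the penalized estimators of \citet{duan} and \citet{tian} is of order $\eps\sqrt{p/n_0}$, which is larger once $\eps p\gg\log^2p$.

\section{Conclusions}

One fixed convex fusion penalty makes every convex loss resistant, fuses most of each cluster exactly, and has an error that grows only logarithmically with the dimension. Coupling the pairs is necessary for this, since pairwise penalties lose a factor $\sqrt p$. Some growth with $p$ is also necessary, since every convex penalty loses a factor $\sqrt{\log p}$.

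We have not closed the gap between $\sqrt{\log p}$ and $\log p$. For minority clusters, our dependence $\alpha^{-3/2}$ is worse than the $\alpha^{-1/2}$ attained by iterative algorithms \citep{dklp}. Our lower bounds concern the squared error loss and worst-case data with bounded covariance. They do not cover modified losses, Gaussian data, or penalties chosen after looking at the data.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf\LARGE Appendix}

\paragraph{Norms.}
The Frobenius, operator and nuclear norms are $\|\cdot\|_\rF$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. For positive definite $M$, we write $\|y\|_M=(y^\top My)^{1/2}$; the dual norm is $\|\cdot\|_{M^{-1}}$. The indicator vector of a set $S$ is $\one_S$, the standard basis vectors are $e_1,e_2,\dots$, and $\log_2^+x=\log_2\max(x,1)$.

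\section{Derivation of Algorithm 1}\label{app:admm}

Step 1 is the proximal map of $h/\rho$, which separates over the three groups of variables. To project a point $(U,Z,V)$ onto $\mathcal S$, put
\[
R^k=Z^k+2^{-k/2}V^k,\qquad c_k=(1+2^{-k})^{-1},\qquad c=\sum_kc_k.
\]
For a given first block $U'$, the closest feasible choice of the others is
\[
Z^k+c_k(EU'-R^k)\qquad\text{and}\qquad V^k+2^{-k/2}c_k(EU'-R^k).
\]
The squared distance is then $\|U'-U\|_\rF^2+\sum_kc_k\|EU'-R^k\|_\rF^2$. Since $E^\top E=nI-\one\one^\top$, it is minimized by
\[
U'=\frac{I+c\one\one^\top}{1+cn}\Big(U+E^\top\sum_kc_kR^k\Big).
\]

\section{Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}

The hypothesis implies $2\tau\sqrt p/n<\lambda$. Let $\bar U$ be the mean of the rows of $U$, and let $g_i$ be the gradient of $u\mapsto\ell_\tau(X_i-u)$ at $\bar U$. Then $\|g_i\|_2\le\tau\sqrt p$. By convexity,
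\begin{align*}
\sum_i\ell_\tau(X_i-U_i)-\sum_i\ell_\tau(X_i-\bar U)&\ge\sum_i\ip{g_i}{U_i-\bar U}=\frac1n\sum_{i<j}\ip{g_i-g_j}{U_i-U_j}\\
&\ge-\frac{2\tau\sqrt p}{n}\sum_{i<j}\|U_i-U_j\|_2.
\end{align*}
Unless the rows of $U$ are already equal, replacing each by $\bar U$ strictly decreases \eqref{eq:huber}. \qed

\section{Lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

\begin{lemma}\label{lem:dual}
(a) Identity \eqref{eq:dual} holds for every $U$.

(b) If $F\in\cF$ and $|S|=\pi n>0$, then
\[
\Big\|\frac1{n|S|}\sum_{i\in S}\sum_{j=1}^nF_{ij}\Big\|_2\le\sqrt{\frac{1-\pi}{\pi}}\,\big\{5+\log_2^+\big((1-\pi)2^L\big)\big\}.
\]
\end{lemma}

\begin{proof}
(a) On tuples $(D^0,\dots,D^L)$ of $\binom n2\times p$ matrices, consider the norms
\[
\sum_{i<j}\Big(\sum_k2^k\|D^k_{ij}\|_2^2\Big)^{1/2}\qquad\text{and}\qquad n\sum_k\|D^k\|_*.
\]
Their dual unit balls are given by the two conditions in \eqref{eq:F}. The infimal convolution of two norms is the support function of the intersection of their dual balls. By \eqref{eq:penalty}, its value at $(EU,\dots,EU)$ is $n\cP_L(U)$.

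(b) Pairs inside $S$ cancel, which leaves $an^2$ pairs, where $a=\pi(1-\pi)$. Fix $k$ and a unit vector $v$. The sum of $|\ip{F^k_{ij}}{v}|$ over these pairs is at most $n^2\sqrt a$, by the matrix inequality in \eqref{eq:F} and the Cauchy--Schwarz inequality. It is also at most $an^22^{k/2}$, because $\|F^k_{ij}\|_2\le2^{k/2}$. The norm in question is therefore at most
\[
\frac{\sqrt a}{\pi}\sum_{k=0}^L\min\big\{1,(a2^k)^{1/2}\big\}.
\]
At most $1+\log_2^+(a2^L)$ terms equal $1$, and the others sum to at most $(1-2^{-1/2})^{-1}<4$. Finally, $a\le1-\pi$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $U_i\in\Theta$ for $i\in C$, and let $M\succ0$, $\eta>0$ and $0\le\gamma<1$. Suppose that at every $\theta\in\Theta$ there are $g_i\in\partial f_i(\theta)$, $i\in C$, with
\begin{equation}\label{eq:var}
\sum_{i\in C}\|g_i-\bar g\|_M^2\le\gamma\eta^2|C|.
\end{equation}
Then there are weights $w\in[0,1]^C$ with $\sum_iw_i\ge(1-\gamma)|C|$, and subgradients $g_i\in\partial f_i(\theta_w)$ at $\theta_w=\sum_iw_iU_i/\sum_iw_i$, such that $\|g_i-\bar g\|_M\le\eta$ whenever $w_i>0$.
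\end{lemma}

\begin{proof}
The functions $f_i$ are finite and convex, so their subgradients on the convex hull of the $U_i$ are bounded in norm by some $K$. Let $\mathcal W$ be the set of $w\in[0,1]^C$ with $\sum_iw_i\ge(1-\gamma)|C|$. Let $\mathcal G$ be the set of families $(g_i)_{i\in C}$ that satisfy \eqref{eq:var} and $\|g_i\|_2\le K$. Both sets are nonempty, compact and convex.

Map $(w,g)\in\mathcal W\times\mathcal G$ to the set of all $(w',g')\in[0,1]^C\times\mathcal G$ such that, for every $i\in C$,
\[
g_i'\in\partial f_i(\theta_w),\qquad w_i'=1\text{ if }\|g_i-\bar g\|_M<\eta,\qquad w_i'=0\text{ if }\|g_i-\bar g\|_M>\eta.
\]
By \eqref{eq:var}, at most $\gamma|C|$ indices have $\|g_i-\bar g\|_M\ge\eta$, so $w'\in\mathcal W$. The values of the map are convex, and they are nonempty by hypothesis. Its graph is closed, because $\theta_w$ is continuous on $\mathcal W$ and each $\partial f_i$ has a closed graph. Kakutani's theorem gives a fixed point, which has the required properties.
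\end{proof}

\section{Proofs of Theorems~\ref{thm:pair} and~\ref{thm:lower}}\label{app:lower}

Let $1\le m\le n/2$, and let $\Omega$ be a convex fusion penalty. Fix any $\delta$ with the property in Definition~\ref{def:bias}. We work with the recession function
\[
N(D)=\lim_{t\to\infty}\Omega(tD)/t,\qquad D\in\RR^{n\times p},
\]
which is nonnegative, positively homogeneous and subadditive.

\begin{lemma}\label{lem:N}
(a) If $|S|\le m$ and $\|v\|_2=1$, then $N(\one_Sv^\top)\le n\delta$. In particular, $N$ is finite.

(b) Let $D$ have at most $m$ nonzero rows, and let $K$ be a set of rows on which $D$ vanishes. Let $Y$ vanish outside $K$, with $\sum_iY_i=0$ and $Y^\top Y\preceq(n/2)I$. Then there is $J\subseteq K$ with $|J|\ge|K|-q$ such that, for every $D'$ vanishing outside the rows $J$,
\[
N(D+D')\ge N(D)+\sum_{i\in J}\big\{\ip{Y_i}{D_i'}-\delta\|D_i'\|_2\big\}.
\]
\end{lemma}

\begin{proof}
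Let $\Psi(X)=\min_U\frac12\|X-U\|_\rF^2+\Omega(U)$. This function is convex and differentiable, with gradient $G(X)=X-\widehat U^\Omega(X)$ \citep[Theorem 31.5]{rock}. It inherits translation invariance from $\Omega$, so the rows of $G(X)$ sum to zero.

The conjugate $\Psi^*=\Omega^*+\frac12\|\cdot\|_\rF^2$ has the same domain as $\Omega^*$. The recession function of a closed proper convex function is the support function of the domain of its conjugate, and it equals the limiting slope from any base point in the domain \citep[Theorems 13.3 and 8.5]{rock}. Thus $N$ is also the recession function of $\Psi$. The derivative of $t\mapsto\Psi(X+tD)$ is nondecreasing, so for all $X$ and $D$,
\begin{equation}\label{eq:rec}
\ip{G(X)}{D}\le N(D)=\lim_{t\to\infty}\ip{G(X+tD)}{D}.
\end{equation}

(a) Take $X=t\one_Sv^\top$, and let $C$ be the complement of $S$. The clean observations all equal zero. By condition (ii),
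\[
\ip{G(X)}{\one_Sv^\top}=-\sum_{i\in C}\ip{G_i(X)}{v}=\sum_{i\in C}\ip{\widehat U^\Omega_i(X)}{v}\le n\delta.
\]
Now let $t\to\infty$.

(b) Take $X=Y+tD$, and let $C$ be the set of rows on which $D$ vanishes. These rows of $X$ have mean zero and covariance at most $I$. By condition (i), the set $J=\{i\in K:\|\widehat U^\Omega_i(X)\|_2\le\delta\}$ has at least $|K|-q$ elements. Choose a sequence $t\to\infty$ along which $J$ is constant. Along it, \eqref{eq:rec} gives
\[
N(D+D')\ge\ip{G(Y+tD)}{D}+\sum_{i\in J}\ip{Y_i-\widehat U^\Omega_i(X)}{D_i'}.
\]
The first term tends to $N(D)$, and the claim follows.
\end{proof}

The remark after Definition~\ref{def:bias} is a first consequence. If $q=0$, apply (b) $m$ times. Each time, let $Y$ have the two nonzero rows $\pm(\sqrt n/2)e_1$, and let $D'$ equal $e_1$ in the first of them and zero elsewhere. Together with (a), this gives $m(\sqrt n/2-\delta)\le n\delta$, so $\delta\ge m/(3\sqrt n)$.

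\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $R=2p\lceil q/p\rceil$, so that $2q\le R\le4q$, and let $\beta^2=np/(2R)$. We show that $\delta\ge\eps\beta/5$. This suffices because $\beta^2\ge np/(8q)$. We may assume $\delta\le\beta$.

Let $Y$ have $R$ nonzero rows, in which each of the vectors $\pm\beta e_1,\dots,\pm\beta e_p$ appears equally often. Then $Y^\top Y=(n/2)I$. Apply Lemma~\ref{lem:N}(b) with $D=0$, and note that $N$ is even. At least $R/2$ of the rows $Y_i=\pm\beta e_a$ satisfy $N(e_ie_a^\top)\ge\beta-\delta$. Averaging over all permutations of the rows of $Y$ gives
\[
\frac1{np}\sum_{i=1}^n\sum_{a=1}^pN(e_ie_a^\top)\ge\frac{\beta-\delta}2.
\]
Hence some coordinate $a$ has $\sum_iN(e_ie_a^\top)\ge n(\beta-\delta)/2$.

Put $h_{ij}=\lim_{t\to\infty}\psi_{ij}(te_a)/t$. Then $N(\one_Se_a^\top)$ is the sum of $h_{ij}$ over the pairs with exactly one member in $S$. In particular, $\sum_{i<j}h_{ij}\ge n(\beta-\delta)/4$. A uniformly random set $S$ of size $m$ separates each pair with probability $2m(n-m)/\{n(n-1)\}\ge\eps$. Lemma~\ref{lem:N}(a) therefore gives $n\delta\ge\eps n(\beta-\delta)/4$, and so $\delta\ge\eps\beta/5$.
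\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $T\ge1$. Choose powers of two $R$, $b$ and $g$ with
\[
2q\le R<4q,\qquad\frac{4R}m\le b<\frac{8R}m,\qquad\frac{2TR}m\le g<\frac{4TR}m.
\]
Then $8\le b<32q/m$ and $g\le Tb\le b^T$. By the definition of $T$,
\begin{equation}\label{eq:size}
gb^T\le b^{2T}\le p\le R/2.
\end{equation}
Put $\beta^2=ng/(2R)$, so that $\beta^2\ge T/\eps$. We may assume $\delta\le\beta$, since otherwise the bound is immediate.

A dyadic interval of columns is a set $\{a2^r+1,\dots,(a+1)2^r\}$ with integers $a,r\ge0$. For $u=0,\dots,T$, we construct a dyadic interval $Q_u$ of length $gb^{T-u}$ and a matrix $D^u$ with entries in $\{0,\pm1\}$. The matrix will vanish outside the columns $Q_u$, have at most $m$ nonzero rows, and satisfy
\begin{equation}\label{eq:induct}
\frac{N(D^u)}{|Q_u|}\ge\frac{uR}{2g}(\beta-\delta).
\end{equation}
Start with $Q_0=\{1,\dots,gb^T\}$ and $D^0=0$, and suppose that stage $u<T$ has been reached.

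\emph{Adding clean rows.}
Choose a set $K$ of $R$ rows on which $D^u$ vanishes; this is possible since $m+R\le n$. Split $K$ into $g$ groups of size $R/g$. Split $Q_u$ into $g$ dyadic blocks of width $w=b^{T-u}$, and match the groups with the blocks.

By \eqref{eq:size}, $R/g$ is a power of two larger than $w$. The Sylvester--Hadamard matrix of order $R/g$ thus contains $w$ orthogonal $\pm1$ columns that each sum to zero. Place these columns at the intersection of each group with its block, and put zeros elsewhere. Call the resulting $n\times p$ matrix $H$.

The matrix $Y=\beta H$ satisfies $\sum_iY_i=0$ and $Y^\top Y\preceq\beta^2(R/g)I=(n/2)I$. Lemma~\ref{lem:N}(b) gives a set $J$ of at least $R/2$ rows. Let $D'$ be the restriction of $H$ to these rows. Each of them contributes $\beta w-\delta\sqrt w\ge(\beta-\delta)w$, so
\[
\frac{N(D^u+D')}{|Q_u|}\ge\frac{N(D^u)}{|Q_u|}+\frac R{2g}(\beta-\delta).
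\]

\emph{Discarding columns.}
Split $Q_u$ into $b$ dyadic intervals of equal length. By subadditivity, the restriction of $D^u+D'$ to one of them has $N$-value at least $N(D^u+D')/b$. Call this interval $Q_{u+1}$ and this restriction $D^{u+1}$. Then \eqref{eq:induct} holds at stage $u+1$.

\emph{Counting rows.}
Every nonzero row of $D^{u+1}$ was added at some stage $v\le u$, in a group whose block meets $Q_{u+1}$. Dyadic intervals are nested or disjoint, so $Q_{u+1}$ meets at most $\max(1,gb^{v-u-1})$ blocks of stage $v$. The number of nonzero rows is therefore at most
\[
\sum_{v=0}^u\Big(\frac Rg+Rb^{v-u-1}\Big)\le\frac{TR}g+\frac{2R}b\le m.
\]
This completes the construction.

Each column of $D^T$, viewed as an $n\times p$ matrix, has the form $\one_Se_a^\top+\one_{S'}(-e_a)^\top$ with $|S|,|S'|\le m$. By Lemma~\ref{lem:N}(a) and subadditivity, $N(D^T)\le2n\delta|Q_T|$. With \eqref{eq:induct}, this gives
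\[
2n\delta\ge\frac{TR}{2g}(\beta-\delta)\ge\frac m8(\beta-\delta).
\]
Hence $(16+\eps)\delta\ge\eps\beta\ge\sqrt{\eps T}$, which proves the theorem.
\end{proof}

\end{document}
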